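# Spatial regression with PDE penalization and a rough diffusion tensor: minimax rates under deterministic assembly

Claude

*Autonomous unpublished manuscript*

## Abstract

Spatial regression with PDE penalization estimates a field from $n$ noisy observations and from an elliptic equation that the field satisfies approximately. In computations the diffusion tensor enters only through finitely many numbers, such as the entries of a stiffness matrix. We determine how much accuracy this costs. We consider convex polygons and polyhedra, homogeneous Dirichlet conditions, quasi-uniform pointwise or areal data, and Gaussian noise. The tensor is uniformly elliptic and $s$-Hölder, $0\le s\le1$. It is read through $M$ linear functionals, chosen deterministically and without using the observed values.

In the plane, for $M\ge n^{1/(2+s)}$, the minimax mean squared $L^2$ error has order
$$n^{-2/3}+n^{-1/2}M^{-s}+M^{-1-s}.$$
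The mixed Finite Element estimator attains this rate (for pointwise data, if the mesh size is at least $\exp(-n^{1/3})$). When $M$ is proportional to $n$, the rate $n^{-2/3}$ is attainable if and only if $s\ge1/6$. If only point values of the tensor are read, the threshold is $1/3$. We also give the rates in three dimensions. Finally, we show that a single tensor realizes the lower bound along a subsequence, up to an arbitrarily slowly vanishing factor.

## 1 Introduction

This paper studies how fine the discretization has to be in Spatial Regression with PDE penalization (SR-PDE). The method was developed in the thesis of Azzimonti [2]; see also [3]. It estimates a field $f_0$ on a domain of $\mathbb R^d$ by least squares with the penalty
$$\lambda\int_\Omega (Lf-u)^2,\qquad Lf=-\operatorname{div}(\mathbf K\nabla f)+\mathbf b\cdot\nabla f+cf,$$
and computes the minimizer with mixed Finite Elements. The bias analysis in [2] assumes $H^2$ or $W^{2,p}$ regularity of the equation. The final discussion of the thesis excludes discontinuous parameters for this reason. It also asks how the discretization error should be balanced against bias and variance.

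These two issues are related. We show that the infinite dimensional estimator has mean squared error $O(n^{-4/(d+4)})$ without any smoothness of $\mathbf K$. Smoothness matters once the operator is discretized, and the loss cannot be avoided by a better deterministic scheme.

We work on convex polytopes in dimension $d=2,3$, with homogeneous Dirichlet conditions, quasi-uniform data and Gaussian noise. The tensor is uniformly elliptic and $s$-Hölder, and $\|Lf_0-u\|_{L^2}\le1$. A procedure may make $M$ queries about $\mathbf K$. The queries may depend on earlier answers, but they are deterministic and do not use the observed values. Set $\gamma=2$ if all continuous linear functionals are allowed, and $\gamma=1$ if only point values are. Our main result, Theorem 3, states that the minimax risk has order
$$\Psi_\gamma(n,M)=n^{-\frac4{d+4}}+\big(n\bar M^{\gamma s}\big)^{-\frac2{d+2}}+\bar M^{-\frac{2+2s}d},\qquad \bar M=\max\big\{M,\ n^{\frac d{d+2+2s}}\big\}.\tag{1.1}$$
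When $M=\bar M$, the mixed estimator of [2] attains this rate, subject to a lower bound on the mesh size for pointwise data.

The first term of (1.1) is the usual statistical error. The third is the approximation error of a mesh with $\bar M$ elements. The second couples the sample with the mesh. Oscillations of $\mathbf K$ below the mesh scale can leave the stiffness matrix unchanged while altering the effective diffusion at much larger scales. The observations correct only part of the resulting error. For small $s$, this forces the mesh to have polynomially more nodes than there are observations.

Rates for both the infinite dimensional and the Finite Element SR-PDE estimators were obtained by Arnone, Kneip, Nobile and Sangalli [1], in the plane and under elliptic regularity. Doumèche [8] finds minimax rates under an inexact equation with constant coefficients. Gogolashvili [10] does so when the operator and a reproducing kernel share an eigenbasis. For rough coefficients, Owhadi, Zhang and Berlyand [12] introduced the corresponding interpolating splines, and Yoo and Owhadi [19] proved near minimax denoising in white noise. Our Theorem 1 is a sampled analogue of these last results and serves as a benchmark. The minimax results in these works take the operator to be fully available.

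Sanz-Alonso and Yang [14] show that, under smoothness assumptions, Finite Element Matérn priors need far fewer nodes than observations. Their experiments suggest that rough fields may need more. Without observations, Finite Elements can converge arbitrarily slowly for rough coefficients [4]. For Hölder coefficients and mesh size $h$, the $L^2$ error bound is essentially $h^{2s}$, and quadrature contributes $h^s$ [7]. We know of no earlier lower bound that couples the sample size with the amount of information on the operator as (1.1) does.

Several ideas in the proof are classical. The query model comes from information-based complexity [16], and the extreme point argument from the theory of widths [13]. The quadratic effect of small oscillations is familiar in homogenization [15]. The use of global entropy in Fano's inequality follows Yang and Barron [18].

Section 2 describes the model. Section 3 treats well posedness, and Section 4 bounds the risk of the Finite Element estimator. Section 5 constructs tensors that the queries cannot distinguish. Section 6 derives the minimax risk, and Section 7 gives the example with a fixed tensor.

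## 2 Surface estimator for pointwise and areal data

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be an open bounded convex polytope. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and scalar product of $L^2(\Omega)$. Functions in $H^1_0(\Omega)$ are extended by zero.

Fix $s\in[0,1]$. Let $\mathcal C^s$ be the Banach space of Borel fields of symmetric matrices on $\Omega$ with finite norm
$$\|\mathbf K\|_s=\sup_\Omega|\mathbf K|+[\mathbf K]_s,\qquad [\mathbf K]_s=\sup_{x\ne y}\frac{|\mathbf K(x)-\mathbf K(y)|}{|x-y|^s},$$
where $|\cdot|$ is the operator norm. For $s=0$ these fields may be discontinuous. Let $\mathcal K_s$ consist of the tensors with $\frac12\mathbf I\le\mathbf K\le2\mathbf I$ and $[\mathbf K]_s\le1$. We denote by $L_{\mathbf K}$ the operator of Section 1, with bilinear form
$$a_{\mathbf K}(v,\phi)=\int_\Omega \mathbf K\nabla v\cdot\nabla\phi+(\mathbf b\cdot\nabla v+cv)\phi .$$

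**Assumption 1.** *The Lipschitz field $\mathbf b$, the bounded function $c$ and the forcing term $u\in L^2(\Omega)$ are fixed and known. Moreover $\int_\Omega(\mathbf b\cdot\nabla v+cv)v\ge-\frac14\|\nabla v\|^2$ for all $v\in H^1_0(\Omega)$.*

Thus $a_{\mathbf K}(v,v)\ge\frac14\|\nabla v\|^2$. It follows that $L_{\mathbf K}$ maps $V_{\mathbf K}=\{v\in H^1_0:L_{\mathbf K}v\in L^2\}$ bijectively onto $L^2$. The class of models is
$$\mathcal F_s=\{(\mathbf K,f_0):\ \mathbf K\in\mathcal K_s,\ f_0\in V_{\mathbf K},\ \|L_{\mathbf K}f_0-u\|\le1\}.$$
On this class $\|\nabla f_0\|$ and $\|\operatorname{div}(\mathbf K\nabla f_0)\|$ are uniformly bounded. Throughout the paper we set
$$\ell=n^{-1/d},\qquad \tau=n^{-2/(d+4)},$$
so that $\ell\le\tau$ and $\ell/\tau\to0$.

**Assumption 2.** *For each $n$, the domain is partitioned into measurable sets $D_1,\dots,D_n$, with points $\mathbf p_i\in D_i$, such that $\operatorname{diam}D_i\le C_0\ell$ and $|D_i|\ge\ell^d/C_0$. The observations are*
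$$z_i=S_if_0+\epsilon_i ,$$
*where the $\epsilon_i$ are independent centered Gaussian variables with variances in $[1/C_0,C_0]$. For pointwise data $S_iv=v(\mathbf p_i)$, and for areal data $S_iv=|D_i|^{-1}\int_{D_i}v$.*

Let $\omega_i=1/n$ for pointwise data and $\omega_i=|D_i|$ for areal data. Put $Sv=\sum_i(S_iv)\mathbb 1_{D_i}$ and $\|v\|_n^2=\sum_i\omega_i(S_iv)^2$. The quantities $\|v\|_n$ and $\|Sv\|$ are uniformly equivalent.

**Problem 1.** *Find $\hat f\in V_{\mathbf K}$ minimizing $\sum_i\omega_i(S_if-z_i)^2+\lambda\|L_{\mathbf K}f-u\|^2$.*

Let $V_h\subset H^1_0(\Omega)$ be the Lagrange space of fixed degree $r\ge1$ on a shape regular, quasi-uniform triangulation of size $h\le1$. Let $P_h$ be the $L^2$ projection onto $V_h$. Define $L_h:V_h\to V_h$ by $(L_hv,\phi)=a_{\tilde{\mathbf K}}(v,\phi)$ for all $\phi\in V_h$. We consider two ways of assembling this operator:

- exact integration ($\gamma=2$), where $\tilde{\mathbf K}=\mathbf K$;
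- one-point quadrature ($\gamma=1$), where on each element $\tilde{\mathbf K}$ is the value of $\mathbf K$ at the barycenter.

**Problem 2.** *Find $\hat f_h\in V_h$ minimizing $\sum_i\omega_i(S_if-z_i)^2+\lambda\|L_hf-P_hu\|^2$.*

With $\hat g_h=L_h\hat f_h-P_hu$, the optimality conditions are the mixed systems (2.24) and (1.26) of [2]. The following restriction is used only for Problem 2 with pointwise data.

**Assumption 3.** *If the data are pointwise, then $h\ge\exp(-n^{1/3})$ for $d=2$ and $h\ge n^{-3/7}$ for $d=3$.*

The constants implied by $\lesssim$, $\gtrsim$ and $\asymp$ may depend on $\Omega,\mathbf b,c,u,s,C_0,r$ and the mesh regularity. They do not depend on $n,h,\lambda,M$ or on the element of $\mathcal F_s$.

## 3 Well posedness analysis

We use the following form of the Poincaré inequality. Let $v\in H^1_0(\Omega)$ and let $B$ be a ball of radius $\varrho$. Let $m_B$ be the mean of $v$ on $B$ if $B\subset\Omega$, and $m_B=0$ otherwise. Then
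$$\|v-m_B\|_{L^2(B)}\lesssim\varrho\|\nabla v\|_{L^2(2B)}.\tag{3.1}$$
In the second case this holds because, by convexity, $v$ vanishes on a fixed fraction of $2B$.

We also use the De Giorgi–Nash–Moser estimates [9, Theorems 8.16, 8.17, 8.24, 8.25]. Suppose that $v\in H^1_0(\Omega)$ and $F=-\operatorname{div}(\mathbf K\nabla v)\in L^2$. Since $d\le3$, the function $v$ is locally Hölder continuous, with local Hölder norms bounded by a multiple of $\|F\|$. Moreover, for $B=B(\mathbf p,\varrho)$ with $\mathbf p\in\Omega$,
$$|v(\mathbf p)-m_B|\lesssim\varrho^{-d/2}\|v-m_B\|_{L^2(B)}+\varrho^{2-d/2}\|F\|_{L^2(B\cap\Omega)}.\tag{3.2}$$
The exponent and the constants depend on $\mathbf K$ only through its ellipticity bounds.

**Lemma 1.** *Under Assumptions 1 and 2,*
$$\|v-Sv\|\lesssim\ell\|\nabla v\|+\ell^2\|L_{\mathbf K}v\|\qquad(v\in V_{\mathbf K}).$$
*In particular $\|f_0-Sf_0\|\lesssim\ell$ on $\mathcal F_s$. If Assumption 3 also holds, then*
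$$\|v-Sv\|\lesssim\tau\|\nabla v\|\qquad(v\in V_h).$$

*Proof.* Let $B_i=B(\mathbf p_i,2C_0\ell)\supset D_i$ and $m_i=m_{B_i}$. The balls $2B_i$ have bounded overlap, so (3.1) gives
$$\sum_i\|v-m_i\|^2_{L^2(B_i)}\lesssim\ell^2\|\nabla v\|^2.$$
This settles the areal case, since the mean is the best constant approximation on $D_i$. For pointwise data it remains to bound $\ell^d\sum_i|v(\mathbf p_i)-m_i|^2$. If $v\in V_{\mathbf K}$, the required bound follows from (3.2).

Let $v\in V_h$ and $t=\min\{h,\ell\}$. Since $v$ is Lipschitz,
$$|v(\mathbf p_i)-m_i|\lesssim\ell^{-d/2}\|v-m_i\|_{L^2(B_i)}+\int_{B_i}\frac{|\nabla v(x)|}{|x-\mathbf p_i|^{d-1}}\,dx .$$
The square of the integral is at most a constant times
$$t^2\|\nabla v\|^2_{L^\infty(B(\mathbf p_i,t))}+\|\nabla v\|^2_{L^2(B_i)}\int_t^{2C_0\ell}\varrho^{1-d}d\varrho .$$
An element $T$ meets $O((h/t)^d)$ of the balls $B(\mathbf p_i,t)$, and $\|\nabla v\|^2_{L^\infty(T)}\lesssim h^{-d}\|\nabla v\|_{L^2(T)}^2$. The total contribution of the integrals is therefore at most a constant times
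$$\frac1n\Big(t^{2-d}+\int_t^{2C_0\ell}\varrho^{1-d}d\varrho\Big)\|\nabla v\|^2 .$$
By Assumption 3 this is $O(\tau^2\|\nabla v\|^2)$. □

The next lemma treats the two estimation problems together.

**Lemma 2.** *Let Assumptions 1 and 2 hold. Let $(W,\mathcal L,u')$ be $(V_{\mathbf K},L_{\mathbf K},u)$ or, under Assumption 3, $(V_h,L_h,P_hu)$. For every $\lambda>0$ the corresponding problem has a unique solution $\tilde f$. If $\lambda=\delta^4$ with $\delta\ge n^{-1/(d+2)}$, then for all $(\mathbf K,f_0)\in\mathcal F_s$ and $v\in W$,*
$$\mathbb E\|\tilde f-f_0\|^2\lesssim\|v-f_0\|^2+\delta^4\|\mathcal Lv-u'\|^2+\tau^2(1+\|\nabla v\|^2)+\frac1{n\delta^d}.$$

*Proof.* The space $W$ is a Hilbert space with norm $\|\mathcal Lv\|$. The functionals $S_i$ are continuous on it by Lemma 1. This gives existence and uniqueness.

By coercivity,
$$\|\nabla v\|^2\le4\|v\|\,\|\mathcal Lv\|.\tag{3.3}$$
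Lemma 1, (3.3), Young's inequality and $\ell\le\tau\le\delta$ then yield
$$\|v\|^2\lesssim\|v\|_J^2:=\|v\|_n^2+\lambda\|\mathcal Lv\|^2 .\tag{3.4}$$

The mean $\bar f=\mathbb E\tilde f$ minimizes $J_0(v)=\|v-f_0\|_n^2+\lambda\|\mathcal Lv-u'\|^2$. Hence
$$\|v-\bar f\|_J^2=J_0(v)-J_0(\bar f)\le J_0(v).$$
We also have $\|v-f_0\|_n\lesssim\|v-f_0\|+\|v-Sv\|+\ell$. Together with Lemma 1 and (3.4), these inequalities bound $\|\bar f-f_0\|^2$ by the first three terms in the statement.

For the variance, define $T:W\to\mathbb R^n$ by $(Tv)_i=\omega_i^{1/2}S_iv$. Let $\mu_1\ge\dots\ge\mu_n$ be the eigenvalues of $TT^*$, and put $\tilde\epsilon_i=\omega_i^{1/2}\epsilon_i$. Then $\tilde f-\bar f=(T^*T+\lambda)^{-1}T^*\tilde\epsilon$, and
$$\mathbb E\|\tilde f-\bar f\|_J^2=\mathbb E\big[\tilde\epsilon^{\,\top}TT^*(TT^*+\lambda)^{-1}\tilde\epsilon\big]\lesssim\frac1n\sum_{k\le n}\min\{1,\mu_k/\lambda\}.$$
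Suppose that $v\in W$ is orthogonal to the first $k-1$ Dirichlet eigenfunctions of the Laplacian. Weyl's law gives $\|v\|\lesssim k^{-1/d}\|\nabla v\|$. By (3.3), $\|\nabla v\|\lesssim k^{-1/d}\|\mathcal Lv\|$ and $\|v\|\lesssim k^{-2/d}\|\mathcal Lv\|$. Lemma 1 and the min-max principle now give
$$\mu_k\lesssim k^{-4/d}+\tau^2k^{-2/d}\qquad(k\le n).$$
Therefore
$$\sum_{k\le n}\min\{1,\mu_k/\lambda\}\lesssim\delta^{-d}+\delta^{-4}\tau^2\sum_{k\le n}k^{-2/d}.$$
The quantity $\tau^2\sum_{k\le n}k^{-2/d}$ is $O(n^{-2/3}\log 2n)$ for $d=2$ and $O(n^{-5/21})$ for $d=3$. In both cases it is $O(\delta^{4-d})$. We conclude by (3.4). □

Taking $v=f_0$ gives the benchmark for the rest of the paper.

**Theorem 1.** *Under Assumptions 1 and 2, for every $s\in[0,1]$, the solution of Problem 1 with $\lambda=n^{-4/(d+4)}$ satisfies*
$$\sup_{\mathcal F_s}\mathbb E\|\hat f-f_0\|^2\lesssim n^{-4/(d+4)}.$$

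**Remark 1.** Pointwise observations can also be inserted in the areal functional, as if $z_i$ were a mean on $D_i$. Lemma 2 then holds without Assumption 3. Indeed, its proof uses the noiseless data only through $\|f_0-Sf_0\|\lesssim\ell$, and this is true for both sampling operators.

## 4 Risk of the Finite Element estimator

We first need an approximation bound in which the gradient and the forcing term carry different powers of $h$.

**Lemma 3.** *Let $\mathbf K\in\mathcal K_s$, $w\in H^1_0(\Omega)$ and $F=-\operatorname{div}(\mathbf K\nabla w)\in L^2$. There is $w_h\in V_h$ such that*
$$\|\nabla(w-w_h)\|+h^{-1}\|w-w_h\|\lesssim h^s\|\nabla w\|+h\|F\|.$$

*Proof.* The Scott–Zhang projection $\Pi_h$ satisfies $\|\nabla(v-\Pi_hv)\|+h^{-1}\|v-\Pi_hv\|\lesssim\|\nabla v\|$; see [6]. Taking $w_h=\Pi_hw$, it is therefore enough to bound $\inf_{\phi\in V_h}\|\nabla(w-\phi)\|$. For $s=0$ we take $\phi=0$.

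Let $s>0$. Extend $\mathbf K$ by composing it with the nearest point projection onto $\bar\Omega$, and mollify at scale $h$. The resulting tensor $\mathbf K'$ has the same ellipticity bounds, and $|\mathbf K-\mathbf K'|\lesssim h^s$, $|\nabla\mathbf K'|\lesssim h^{s-1}$. Let $w'\in H^1_0$ solve $-\operatorname{div}(\mathbf K'\nabla w')=F$. The energy estimate gives $\|\nabla(w-w')\|\lesssim h^s\|\nabla w\|$.

We use two facts about convex domains [11, Chapter 3]. First, $w'\in H^2(\Omega)$, because $\mathbf K'$ is Lipschitz. Second, $\|D^2v\|\le\|\Delta v\|$ for $v\in H^2\cap H^1_0$. By a linear change of variables, $\|D^2v\|\lesssim\|\mathbf K_0:D^2v\|$ for every constant tensor with $\frac12\mathbf I\le\mathbf K_0\le2\mathbf I$.

Cover $\Omega$ with balls $B$ of radius $\kappa h^{1-s}$ such that the balls $4B$ have bounded overlap. Let $\chi$ be a standard cutoff, equal to one on $B$ and supported in $2B$. Apply the last inequality to $v=\chi(w'-m_{2B})$, with $\mathbf K_0$ the value of $\mathbf K'$ at the center of $B$. On $2B$ we have $|\mathbf K'-\mathbf K_0|\lesssim\kappa$. For a small fixed $\kappa$ this gives $\|D^2v\|\lesssim\|\mathbf K':D^2v\|$.

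Now $\mathbf K':D^2w'=-F-(\operatorname{div}\mathbf K')\cdot\nabla w'$. The product rule and (3.1) yield
$$\|D^2w'\|_{L^2(B\cap\Omega)}\lesssim\|F\|_{L^2(2B\cap\Omega)}+h^{s-1}\|\nabla w'\|_{L^2(4B)}.$$
Summing the squares, we obtain $h\|D^2w'\|\lesssim h\|F\|+h^s\|\nabla w\|$. We take for $\phi$ the Lagrange interpolant of $w'$. □

The usual comparison function is the Ritz projection of $f_0$. It does not reflect the fact that the data correct the low frequencies of the discretization error. We use instead a projection that depends on the smoothing length $\delta$.

**Lemma 4.** *Let Assumption 1 hold, $(\mathbf K,f_0)\in\mathcal F_s$ and $\delta\ge h$. There is $v\in V_h$ with $\|\nabla v\|\lesssim1$ and*
$$\|v-f_0\|+\delta^2\|L_hv-P_hu\|\lesssim\delta^2+h^{\gamma s}\delta+h^{1+s}.$$

*Proof.* The form $a^\delta_{\mathbf K}=a_{\mathbf K}+\delta^{-2}(\cdot,\cdot)$ is uniformly continuous and coercive for the norm $\|v\|_\delta^2=\|\nabla v\|^2+\delta^{-2}\|v\|^2$. Define $v\in V_h$ by
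$$a^\delta_{\tilde{\mathbf K}}(v,\phi)=a^\delta_{\mathbf K}(f_0,\phi)\qquad\forall\phi\in V_h .$$
Then $L_hv-P_hu=P_h(L_{\mathbf K}f_0-u)+\delta^{-2}P_h(f_0-v)$. Thus it suffices to bound $\|\nabla v\|$ and $\|f_0-v\|$.

Consider exact integration first, and put $e=f_0-v$. Céa's lemma and Lemma 3 give $\|e\|_\delta\lesssim h^s$. In particular $\|\nabla v\|\lesssim1$. Let $\zeta\in H^1_0$ solve $a^\delta_{\mathbf K}(\phi,\zeta)=(e,\phi)$ for all $\phi\in H^1_0$. Coercivity gives $\|\zeta\|_\delta\lesssim\min\{\delta,1\}\|e\|$. Hence
$$-\operatorname{div}(\mathbf K\nabla\zeta)=e-\delta^{-2}\zeta+\operatorname{div}(\mathbf b\zeta)-c\zeta$$
has norm $O(\|e\|)$. Let $\zeta_h$ be given by Lemma 3. Galerkin orthogonality yields
$$\|e\|^2=a^\delta_{\mathbf K}(e,\zeta-\zeta_h)\lesssim h^s(h^s\delta+h)\|e\|,$$
which is the claim for $\gamma=2$.

Let $\tilde v$ be the function obtained with quadrature, and keep $v$ for the one just considered. Then
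$$a^\delta_{\tilde{\mathbf K}}(\tilde v-v,\phi)=\int_\Omega(\mathbf K-\tilde{\mathbf K})\nabla v\cdot\nabla\phi\qquad\forall\phi\in V_h.$$
Since $|\mathbf K-\tilde{\mathbf K}|\le h^s$, we get $\|\tilde v-v\|_\delta\lesssim h^s$. This proves the claim for $\gamma=1$. □

Lemmas 2 and 4, with the inequality $\tau^2\le\delta^4+(n\delta^d)^{-1}$, give the following result.

**Theorem 2.** *Under Assumptions 1–3, let $\lambda=\delta^4$ with $\delta\ge\max\{h,n^{-1/(d+2)}\}$. Then*
$$\sup_{\mathcal F_s}\mathbb E\|\hat f_h-f_0\|^2\lesssim\delta^4+h^{2\gamma s}\delta^2+h^{2+2s}+\frac1{n\delta^d}.$$

## 5 Diffusion tensors that the assembly cannot distinguish

A *query of type 2* is a continuous linear functional on $\mathcal C^s$. A *query of type 1* is the value of one entry of $\mathbf K$ at one point.

**Definition 1.** *An $M$-query procedure of type $\gamma$ makes at most $M$ successive queries of that type. Each query is a deterministic function of the previous answers and of the known quantities, including the design, but not of $z_1,\dots,z_n$. The output is an arbitrary $L^2(\Omega)$-valued function of the answers and the observations, measurable in the observations.*

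Problem 2 defines a procedure of type $\gamma$ with $M\asymp h^{-d}$. This remains true if $\lambda$ is selected by Generalized Cross-Validation. The definition also covers other elements, meshes with nodes at the data locations, and multiscale methods built from $M$ prescribed samples of $\mathbf K$.

We measure the distance between two pairs $(\mathbf K,f)$ and $(\mathbf K',f')$ by
$$\|\mathbf K-\mathbf K'\|_s+\|L_{\mathbf K}f-L_{\mathbf K'}f'\|.\tag{5.1}$$
A pair in $\mathcal F_s$ is *strict* if $[\mathbf K]_s<1$ and $\|L_{\mathbf K}f-u\|<1$. A *base* is a strict pair $(\mathbf K_*,f_*)$ together with an open cube $Q$, $\bar Q\subset\Omega$, on which
$$\mathbf K_*=\mathbf I,\qquad\nabla f_*=t\mathbf e,$$
for a constant $t>0$ and a constant unit vector $\mathbf e$.

**Lemma 5.** *Let $(\mathbf K,f)$ be strict, with $\mathbf K=\mathbf I$ on an open ball $U\subset\Omega$. There are bases $(\mathbf K,f_*)$ with $\bar Q\subset U$ that are arbitrarily close to $(\mathbf K,f)$.*

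*Proof.* We have $f\in H^2_{\rm loc}(U)$. By a change that is compactly supported in $U$ and arbitrarily small in $H^2$, we can make $f$ smooth near the center $x_0$ of $U$, with $\nabla f(x_0)\ne0$. Let $p$ be its first order Taylor polynomial at $x_0$. Let $\chi$ be a cutoff equal to one near the origin. The function $\chi((x-x_0)/\varrho)(f-p)$ has $H^2$ norm $O(\varrho^{d/2})$. Subtracting it for small $\varrho$ gives $f_*$. □

Fix a base and $\beta>0$. In the rest of this section, and in Lemma 7 and Proposition 1, constants may also depend on them. Given a list of queries, we call $(\mathbf K,f)\in\mathcal F_s$ *hidden* if:

- its distance from the base is at most $\beta$;
- $\mathbf K-\mathbf K_*$ is smooth and compactly supported in $Q$;
- every query in the list vanishes on $\mathbf K-\mathbf K_*$.

A finite set of hidden pairs $(\mathbf K_\theta,f_\theta)_{\theta\in\Theta}$ is an *$(\alpha,\delta)$-family*, with constant $C_1$, if
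$$\log|\Theta|\ge\delta^{-d}/C_1,\qquad\|f_\theta-f_{\theta'}\|\ge\alpha\delta/C_1\quad(\theta\ne\theta'),\tag{5.2}$$
and for each $\theta$ there is $v_\theta\in H^1_0(\Omega)$ with
$$\|\nabla v_\theta\|\le C_1\alpha,\qquad\|f_\theta-f_*-v_\theta\|\le C_1\alpha\delta .\tag{5.3}$$

**Lemma 6.** *Let $R$ be the side of $Q$. There are $\eta,C_1>0$ with the following property. Take any list of at most $N$ queries of type $\gamma$ and integers $J\ge3$, $k\ge1$. Set*
$$\delta=R/J,\qquad\varepsilon=\delta/(2k),\qquad\rho=\eta\varepsilon^s .$$
*Then an $(\alpha,\delta)$-family with constant $C_1$ exists in each of these cases:*

*(a) $\alpha=\eta\delta$;*

*(b) $\alpha=\rho$, if $k=1$ and $J^d\ge32N$;*

*(c) $\alpha=\rho^\gamma$, if $(Jk)^d\ge32N$ and, when $\gamma=2$, also $\varepsilon\le\rho\delta$.*

*Proof.* The implied constants in this proof do not depend on $\eta$, which is taken small.

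Divide $Q$ into $m=J^d$ cubes $Q_j=q_j+(0,\delta)^d$. The Varshamov–Gilbert bound [17, Lemma 2.9] gives $\Theta\subset\{0,1\}^m$ with $|\Theta|\ge2^{m/8}$, any two elements of which differ in at least $m/8$ positions. This is the first inequality in (5.2). Fix a nonzero function $\psi\in C_c^\infty((0,1)^d)$ with $\psi\ge0$.

*Case (a).* Take $\mathbf K_\theta=\mathbf K_*$ and $f_\theta=f_*+\eta\delta^2\sum_j\theta_j\psi((x-q_j)/\delta)$. The distance from the base is $O(\eta)$. Scaling gives (5.2) and (5.3), with $v_\theta=f_\theta-f_*$.

*Construction for linear queries.* Divide the central cube $q_j+(\delta/4,3\delta/4)^d$ of each $Q_j$ into $k^d$ cells $x_\nu+(0,\varepsilon)^d$. Call a cell *active* for $\theta$ if it lies in a cube with $\theta_j=1$. For coefficients $\xi_\nu\in[-1,1]$ on the active cells, define
$$w=\rho\varepsilon\sum_\nu\xi_\nu\,\psi\Big(\frac{x-x_\nu}\varepsilon\Big),\qquad
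\mathbf H(w)=(\mathbf e\cdot\nabla w)\mathbf I-\mathbf e\,\nabla w^\top-\nabla w\,\mathbf e^\top .$$
The map $\xi\mapsto\mathbf H(w)$ is linear. The vectors $\xi$ for which all the queries vanish on $\mathbf H(w)$ therefore form a nonempty compact polytope. Choose an extreme point and call the resulting function $w_\theta$.

At most $N$ coordinates of this extreme point lie in $(-1,1)$. Otherwise the $N$ homogeneous constraints would have a nonzero solution supported on those coordinates, and we could move along it in both directions.

For $\theta\ne\theta'$, let $G$ be the union of the cubes $Q_j$ with $\theta_j\ne\theta'_j$. On each of them one of $w_\theta,w_{\theta'}$ vanishes. At least $mk^d/8-2N\ge mk^d/16$ cells of $G$ carry a coefficient $\pm1$. Since $mk^d\varepsilon^d=(R/2)^d$,
$$\int_G|\nabla(w_\theta-w_{\theta'})|^2=\int_G\big(|\nabla w_\theta|^2+|\nabla w_{\theta'}|^2\big)\gtrsim\rho^2 .\tag{5.4}$$

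Put $\mathbf K_\theta=\mathbf K_*+\mathbf H(w_\theta)$, and define $f_\theta\in H^1_0(\Omega)$ by
$$\operatorname{div}(\mathbf K_\theta\nabla f_\theta)=\operatorname{div}(\mathbf K_*\nabla f_*).\tag{5.5}$$
The perturbation has size $O(\rho)$ and Lipschitz constant $O(\rho/\varepsilon)$. Hence $\|\mathbf K_\theta-\mathbf K_*\|_s\lesssim\eta$. The energy estimate gives $\|\nabla(f_\theta-f_*)\|\lesssim\rho$. By (5.5), only the lower order terms contribute to $L_{\mathbf K_\theta}f_\theta-L_{\mathbf K_*}f_*$, which thus has norm $O(\rho)$. For small $\eta$ all these pairs are hidden.

The tensor $\mathbf H(w)$ was chosen so that $\mathbf H(w)\mathbf e=-\nabla w$ and $\mathbf H(w)\nabla w=-|\nabla w|^2\mathbf e$. This gives the exact identity
$$(\mathbf I+\mathbf H(w))(\mathbf e+\nabla w)=(1-|\nabla w|^2)\,\mathbf e .\tag{5.6}$$
Consequently $f_\theta=f_*+t(w_\theta+y_\theta)$, where $y_\theta\in H^1_0(\Omega)$ solves
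$$\int_\Omega\mathbf K_\theta\nabla y_\theta\cdot\nabla\phi=\int_\Omega|\nabla w_\theta|^2\,\mathbf e\cdot\nabla\phi\qquad\forall\phi\in H^1_0(\Omega).\tag{5.7}$$
In particular $\|\nabla y_\theta\|\lesssim\rho^2$, while $\|w_\theta\|\lesssim\rho\varepsilon$.

*Case (b).* Point queries are linear, so the construction applies to both types. Condition (5.3) holds with $v_\theta=f_\theta-f_*$. Take $\phi=w_\theta-w_{\theta'}$, so that $\|\nabla\phi\|\lesssim\rho$ and $\|\Delta\phi\|\lesssim\rho/\varepsilon$. By (5.4), for small $\eta$,
$$-(f_\theta-f_{\theta'},\Delta\phi)=t\|\nabla\phi\|^2+O(\rho^3)\gtrsim\rho^2 .$$
Thus $\|f_\theta-f_{\theta'}\|\gtrsim\rho\varepsilon=\rho\delta/2$.

*Case (c), $\gamma=2$.* Since $\rho\varepsilon\le\rho^2\delta$, condition (5.3) holds with $v_\theta=ty_\theta$. Fix $\Phi\in C_c^\infty((0,1)^d)$ with $\nabla\Phi=\mathbf e$ on $[1/4,3/4]^d$, and set
$$\phi=\delta\sum_j(\theta_j-\theta_j')\,\Phi\Big(\frac{x-q_j}\delta\Big).\tag{5.8}$$
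Then $\|\nabla\phi\|\lesssim1$ and $\|\Delta\phi\|\lesssim1/\delta$. On each cell of $Q_j$ the gradient of $\phi$ is the constant $(\theta_j-\theta'_j)\mathbf e$. It is therefore orthogonal in $L^2$ to $\nabla w_\theta$ and $\nabla w_{\theta'}$. On the support of $\phi$ we have $\mathbf K_\theta=\mathbf I+O(\rho)$. By (5.7) and (5.4),
$$-(f_\theta-f_{\theta'},\Delta\phi)=t\int_G\big(|\nabla w_\theta|^2+|\nabla w_{\theta'}|^2\big)+O(\rho^3)\gtrsim\rho^2 .$$
Thus $\|f_\theta-f_{\theta'}\|\gtrsim\rho^2\delta$.

*Case (c), $\gamma=1$.* Let $\chi_\theta=\rho\sum_\nu\psi((x-x_\nu)/\varepsilon)$, where the sum runs over the active cells that contain no queried point. At most $N$ active cells are omitted. Put $\mathbf K_\theta=\mathbf K_*+\chi_\theta\mathbf I$ and define $f_\theta$ by (5.5). As before, the pairs are hidden and $\|\nabla(f_\theta-f_*)\|\lesssim\rho$, which gives (5.3). Moreover
$$\int_\Omega\mathbf K_\theta\nabla(f_\theta-f_*)\cdot\nabla\phi=-t\int_\Omega\chi_\theta\,\mathbf e\cdot\nabla\phi .$$
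With the test function (5.8) we obtain
$$(f_\theta-f_{\theta'},\Delta\phi)=t\int_G(\chi_\theta+\chi_{\theta'})+O(\rho^2)\gtrsim\rho .$$
Thus $\|f_\theta-f_{\theta'}\|\gtrsim\rho\delta$. □

**Remark 2.** Identity (5.6) explains the second term of (1.1). Linear queries are defeated by the choice of the signs $\xi_\nu$. The flux depends on $\xi_\nu^2$, so it retains the pattern $\theta$ whatever the signs are. If $\mathbf b=0$ and $c=0$, all the fields in cases (b) and (c) have exactly the same forcing term.

## 6 Minimax risk

The fields in a family can be much farther apart than $\alpha\delta$, because the equation propagates each perturbation through the domain. We therefore pass to a subfamily of small diameter.

**Lemma 7.** *Under Assumptions 1 and 2, for each $C_1$ there are $\delta_0,\kappa_1>0$ such that the following holds. Suppose that an $(\alpha,\delta)$-family with constant $C_1$ satisfies*
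$$\delta\le\delta_0,\qquad\ell\le\alpha\delta,\qquad n\alpha^2\delta^{d+2}\le\kappa_1 .\tag{6.1}$$
*Then every measurable function $\tilde f$ of the observations satisfies*
$$\max_\theta\mathbb E_\theta\|\tilde f-f_\theta\|^2\ge\frac{\alpha^2\delta^2}{8C_1^2}.$$

*Proof.* For every $\varrho>0$, the set $\{v\in H^1_0:\|\nabla v\|\le1\}$ can be covered by at most $\exp(C\varrho^{-d})$ balls of radius $\varrho$ in $L^2$; see [5]. Take $\varrho=A\delta$, where $CA^{-d}\le1/(2C_1)$. By (5.2), (5.3) and the pigeonhole principle, there is $\Theta'\subset\Theta$ such that
$$\log|\Theta'|\ge\frac{\delta^{-d}}{2C_1},\qquad\|f_\theta-f_{\theta'}\|\le2C_1(A+1)\alpha\delta\quad(\theta,\theta'\in\Theta').$$
By Lemma 1, the Kullback–Leibler divergence between any two of the corresponding data laws is at most a constant times
$$n\|Sf_\theta-Sf_{\theta'}\|^2\lesssim n(\alpha^2\delta^2+\ell^2)\le2\kappa_1\delta^{-d}.$$
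By Fano's inequality [17, Section 2.7], every test on $\Theta'$ has average error probability at least
$$1-\frac{C'\kappa_1\delta^{-d}+\log2}{\log|\Theta'|}.$$
This is at least $1/2$ for small $\kappa_1$ and $\delta_0$. Apply it to the test that selects the field nearest to $\tilde f$. When this test errs, $\|\tilde f-f_\theta\|\ge\alpha\delta/(2C_1)$. □

We now introduce the two lengths
$$h_0=\bar M^{-1/d},\qquad\delta_*=(nh_0^{2\gamma s})^{-1/(d+2)}.$$
The three terms of (1.1) become
$$T_1=\tau^2,\qquad T_2=h_0^{2\gamma s}\delta_*^2=\frac1{n\delta_*^d},\qquad T_3=h_0^{2+2s}.$$
The definition of $\bar M$ gives $nh_0^{d+2+2s}\le1$. In particular $h_0\le\min\{\delta_*,n^{-1/(d+4)}\}$.

**Proposition 1.** *Let Assumptions 1 and 2 hold, and fix a base and $\beta>0$. There are $\kappa_0>0$ and $n_0$ with the following property. Let $n\ge n_0$ and $M\ge0$. For every list of at most $2\bar M$ queries of type $\gamma$, and every measurable function $\tilde f$ of the observations, some hidden pair $(\mathbf K,f)$ satisfies*
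$$\mathbb E_f\|\tilde f-f\|^2\ge\kappa_0\Psi_\gamma(n,M).$$

*Proof.* We use Lemma 6 with $N=2h_0^{-d}$. The condition $(Jk)^d\ge32N$ holds whenever $Jk\ge8/h_0$. Let $\kappa\le\min\{1,R/8\}$ be a small constant. For a length $x\le n^{-1/(d+4)}$ we take $J=\lceil R/(\kappa x)\rceil$, so that $\kappa x/2\le\delta\le\kappa x$. We make three choices.

1. For $T_1$, take $x=n^{-1/(d+4)}$ and use case (a).

2. For $T_3$, assume $T_3\ge T_1$. Take $x=h_0$ and $k=1$. Then $J\ge8/h_0$, and case (b) applies.

3. For $T_2$, assume $T_2\ge T_1$ and $T_2\ge A^2T_3$, where $A$ is large depending on $\kappa$. These inequalities say that $\delta_*\le n^{-1/(d+4)}$ and
$$h_0^{(\gamma-1)s}\delta_*\ge Ah_0 .\tag{6.2}$$
Take $x=\delta_*$. By (6.2), $J\le1/h_0$ for large $A$. We can therefore choose $k$ with $8/h_0\le Jk\le9/h_0$, which gives $Rh_0/18\le\varepsilon\le Rh_0/16$. If $\gamma=2$, (6.2) also gives $\rho\delta\gtrsim\kappa Ah_0$, so $\varepsilon\le\rho\delta$ for large $A$. Case (c) applies.

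For each choice $n\alpha^2\delta^{d+2}\lesssim\kappa^{d+2}$, with a constant independent of $\kappa$ and $A$. Fix $\kappa$ so that the last condition in (6.1) holds, and then fix $A$.

For each choice we now have $\alpha^2\delta^2\asymp T_i\ge\tau^2$, where $T_i$ is the term under consideration. Since $\ell/\tau\to0$ and $\delta\le n^{-1/(d+4)}$, the other conditions in (6.1) hold for large $n$, uniformly in $M$. Lemma 7 gives a lower bound of order $T_i$. Any term excluded by the assumptions in choices 2 and 3 is bounded by a constant times a term that has been treated. □

Let $\mathcal R_\gamma(n,M)$ be the infimum of $\sup_{\mathcal F_s}\mathbb E\|\tilde f-f_0\|^2$ over all $M$-query procedures $\tilde f$ of type $\gamma$.

**Theorem 3.** *Under Assumptions 1 and 2, for $s\in[0,1]$, $\gamma\in\{1,2\}$, all sufficiently large $n$ and all $M\ge0$,*
$$\mathcal R_\gamma(n,M)\asymp\Psi_\gamma(n,M).$$
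*If $M\ge n^{d/(d+2+2s)}$, the rate is attained by Problem 2 with suitable*
$$h\asymp M^{-1/d},\qquad\lambda\asymp\min\big\{n^{-\frac4{d+4}},\ (nM^{\gamma s})^{-\frac4{d+2}}M^{\frac{4\gamma s}{d}}\big\}.$$
*When Assumption 3 fails, the areal functional is used as in Remark 1.*

*Proof.* Apply Lemma 5 to $(\mathbf I,L_{\mathbf I}^{-1}u)$ to obtain a base with $\mathbf K_*=\mathbf I$. Run a given procedure on $\mathbf I$ and list its queries. By induction on the queries, every hidden tensor produces the same queries and answers. On hidden pairs the procedure is therefore a single function of the observations. Proposition 1 gives the lower bound.

For the upper bound, suppose first that $M=\bar M$. Choose a mesh with $h\asymp h_0$ whose assembly takes at most $M$ queries. Put
$$\delta=\max\big\{h,\min\{\delta_*,n^{-1/(d+4)}\}\big\}\asymp\min\{\delta_*,n^{-1/(d+4)}\}.$$
Then $\delta\ge n^{-1/(d+2)}$, and $\lambda=\delta^4$ has the stated order. Theorem 2, with Remark 1 if needed, bounds the risk by a constant times $T_1+T_2+T_3$.

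If $M<\bar M$, then $h_0=n^{-1/(d+2+2s)}$. We use unpenalized least squares on $V_h$ with $h\asymp h_0$, which requires no queries. Assumption 3 holds for large $n$, and $\tau/h\to0$. Lemma 1 and the inverse inequality give $\|v\|\asymp\|v\|_n$ on $V_h$. The variance is thus $O(n^{-1}\dim V_h)$. By Lemmas 1 and 3, the squared bias is $O(h^{2+2s}+\tau^2)$. The risk is $O(T_1+T_3)$. □

Comparing the terms of (1.1) gives the number of queries needed to reach the rate of Theorem 1.

**Corollary 1.** *Let Assumptions 1 and 2 hold, and let $M$ depend on $n$.*

*(i) If $0<s<1$, then $\mathcal R_\gamma(n,M)\lesssim n^{-4/(d+4)}$ if and only if*
$$M\gtrsim n^{\frac d{d+4}\max\left\{\frac1{\gamma s},\,\frac2{1+s}\right\}}.$$

*(ii) If $M\asymp n$, that rate is attainable if and only if $s\ge\frac d{\gamma(d+4)}$. Below this threshold the minimax risk has order $n^{-2(1+\gamma s)/(d+2)}$.*

*(iii) If $s=0$, then $\mathcal R_\gamma(n,M)\asymp n^{-2/(d+2)}$, however large $M$ is.*

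For exact integration and $s\ge1/3$, the mesh in (i) is the one dictated by approximation alone. For $s<1/3$ it must be polynomially finer. For example, in the plane with $s=1/12$, one needs of the order of $n^2$ exactly integrated entries, or $n^4$ point values of the tensor.

## 7 An example with a fixed diffusion tensor

In Theorem 3 the unfavorable tensor may change with $n$. We now show that one tensor suffices.

**Theorem 4.** *Let Assumptions 1 and 2 hold. For each $n$, let $\tilde f_n$ be an $M_n$-query procedure of type $\gamma$, where $M_n<\infty$ is arbitrary. Let $\vartheta_n>0$ tend to zero. There is a pair $(\mathbf K,f_0)\in\mathcal F_s$, with $\mathbf K$ continuous, such that*
$$\mathbb E\|\tilde f_n-f_0\|^2\ge\vartheta_n\Psi_\gamma(n,M_n)\qquad\text{for infinitely many }n.$$

*Proof.* Convergence in $\mathcal F_s$ for the distance (5.1) implies convergence of the fields in $H^1_0$, by the energy estimate. By the uniform local Hölder bounds, it also implies pointwise convergence. Fatou's lemma then shows that the risk of a fixed function of the observations is lower semicontinuous on $\mathcal F_s$.

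Choose disjoint open balls $U_1,U_2,\dots$ in $\Omega$. Set $P_0=(\mathbf I,L_{\mathbf I}^{-1}u)$ and $\beta_1=1/4$. We construct pairs $P_j=(\mathbf K^j,f^j)$, increasing integers $n_j$ and numbers $\beta_{j+1}\le\beta_j/2$. The pair $P_j$ will lie within $\beta_j$ of $P_{j-1}$, and $\mathbf K^j-\mathbf K^{j-1}$ will be smooth and supported in $U_j$. Since $\sum_j\beta_j\le1/2$, all these pairs are strict.

Given $P_{j-1}$, Lemma 5 provides a base within $\beta_j/2$ of it, with tensor $\mathbf K^{j-1}$ and cube in $U_j$. Let $\kappa_0$ and $n_0$ be given by Proposition 1 for this base and $\beta=\beta_j/2$. Choose $n_j\ge n_0$, larger than the previous indices, so that
$$2\vartheta_{n_j}\le\kappa_0,\qquad M_{n_1}+\dots+M_{n_{j-1}}\le n_j^{d/(d+2+2s)} .$$
List all the queries that $\tilde f_{n_1},\dots,\tilde f_{n_j}$ make on $\mathbf K^{j-1}$. The list is short enough for Proposition 1 with $n=n_j$ and $M=M_{n_j}$. We obtain a hidden pair $P_j$ at which $\tilde f_{n_j}$ has risk at least $2\vartheta_{n_j}\Psi_\gamma(n_j,M_{n_j})$.

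By lower semicontinuity, we can choose $\beta_{j+1}\le\beta_j/2$ so that half of this bound holds at every pair of $\mathcal F_s$ that lies within $2\beta_{j+1}$ of $P_j$ and gives the same answers.

The tensors $\mathbf K^j$ converge in $\mathcal C^s$ to a continuous tensor $\mathbf K$. The functions $L_{\mathbf K^j}f^j$ converge in $L^2$ to some $F$. Put $f_0=L_{\mathbf K}^{-1}F$. The pair $(\mathbf K,f_0)$ belongs to $\mathcal F_s$ and lies within $2\beta_{j+1}$ of $P_j$ for every $j$. All later perturbations are annihilated by the queries of $\tilde f_{n_j}$, and these queries are continuous. Hence $\mathbf K$ gives that procedure the same answers as $\mathbf K^j$, and the bound holds at every $n_j$. □

**Remark 3.** Take $d=2$ and $s=0$, and prescribe any sequence of meshes, however rapidly refined. Theorem 4 gives a continuous tensor and a field for which the Finite Element estimator has risk at least $n^{-1/2}/\log n$ infinitely often. This holds for any given rule that selects $\lambda$ from the assembled matrices and the data. For the same pair, the infinite dimensional estimator of Theorem 1 has risk $O(n^{-2/3})$. This is a statistical counterpart of the example of Babuška and Osborn [4].

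## Discussion and future developments

In the setting considered here, SR-PDE does not need a regular diffusion tensor to be well posed or to converge at the rate $n^{-4/(d+4)}$. The regularity determines instead how much of the tensor has to be read. Theorem 3 gives the resulting balance of discretization error, bias and variance. Once $M\ge n^{d/(d+2+2s)}$, linear mixed elements achieve this balance, with the areal functional on very fine meshes. Higher degrees and other deterministic discretizations with the same number of linear queries can improve the worst-case risk only by a constant factor.

The lower bound concerns the whole Hölder class. It does not apply to a tensor given by a short formula, such as the polynomial one in the blood flow study of [2]. It also does not cover nonlinear functionals of $\mathbf K$, randomized queries, or meshes refined using the observed values. The last possibility is suggested in [2]. Whether it can remove the second term of (1.1) is left open, as is the extension to designs concentrated on part of the domain.

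## Bibliography

[1] E. Arnone, A. Kneip, F. Nobile, and L.M. Sangalli. Some first results on the consistency of spatial regression with partial differential equation regularization. *Statistica Sinica*, 32:209–238, 2022.

[2] L. Azzimonti. *Blood flow velocity field estimation via spatial regression with PDE penalization*. PhD thesis, Politecnico di Milano, 2013.

[3] L. Azzimonti, F. Nobile, L.M. Sangalli, and P. Secchi. Mixed finite elements for spatial regression with PDE penalization. *SIAM/ASA J. Uncertain. Quantif.*, 2:305–335, 2014.

[4] I. Babuška and J.E. Osborn. Can a finite element method perform arbitrarily badly? *Math. Comp.*, 69:443–462, 2000.

[5] M.Sh. Birman and M.Z. Solomyak. Piecewise-polynomial approximations of functions of the classes $W^\alpha_p$. *Math. USSR-Sb.*, 2:295–317, 1967.

[6] S.C. Brenner and L.R. Scott. *The Mathematical Theory of Finite Element Methods*. Springer, 2008.

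[7] J. Charrier, R. Scheichl, and A.L. Teckentrup. Finite element error analysis of elliptic PDEs with random coefficients and its application to multilevel Monte Carlo methods. *SIAM J. Numer. Anal.*, 51:322–352, 2013.

[8] N. Doumèche. Minimax rates for imperfect physics-informed regression. arXiv:2610.29532, 2026.

[9] D. Gilbarg and N.S. Trudinger. *Elliptic Partial Differential Equations of Second Order*. Springer, 2001.

[10] D. Gogolashvili. When does physical information help learning? Minimax rates for regression under an approximate physical law. arXiv:2612.37278, 2026.

[11] P. Grisvard. *Elliptic Problems in Nonsmooth Domains*. Pitman, 1985.

[12] H. Owhadi, L. Zhang, and L. Berlyand. Polyharmonic homogenization, rough polyharmonic splines and sparse super-localization. *ESAIM Math. Model. Numer. Anal.*, 48:517–552, 2014.

[13] A. Pinkus. *n-Widths in Approximation Theory*. Springer, 1985.

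[14] D. Sanz-Alonso and R. Yang. Finite element representations of Gaussian processes: balancing numerical and statistical accuracy. arXiv:2109.02777, 2021.

[15] L. Tartar. H-measures, a new approach for studying homogenisation, oscillations and concentration effects in partial differential equations. *Proc. Roy. Soc. Edinburgh Sect. A*, 115:193–230, 1990.

[16] J.F. Traub, G.W. Wasilkowski, and H. Woźniakowski. *Information-Based Complexity*. Academic Press, 1988.

[17] A.B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[18] Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. *Ann. Statist.*, 27:1564–1599, 1999.

[19] G.R. Yoo and H. Owhadi. De-noising by thresholding operator adapted wavelets. arXiv:1805.10736, 2018.
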